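# A Short Convergence Proof for IHT with Monotone Costs of Non-zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue (2019) proved a convergence guarantee for iterative hard thresholding (IHT) when the support is constrained by a monotone cost function and the projection is computed by a cost-benefit greedy algorithm (CBG). That proof passes through an approximation guarantee for CBG. We give a direct proof that needs no approximation guarantee. One summation of the greedy selection rule shows that the target coordinates missed by CBG are small compared with the other coordinates it keeps. The triangle inequality and the usual contraction of a gradient step then give the theorem with its original constants. The same argument shows that the logarithmic term in the budget and the accompanying error term can be deleted.

## 1 INTRODUCTION

Structured sparsity can often be expressed by charging a cost for the support of a vector. This leads to the problem

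$$\underset{\mathbf x\in\mathbb R^{[d]}}{\text{minimize}}\ \ l(\mathbf x)\quad\text{subject to}\quad G(\operatorname{supp}(\mathbf x))\le c,\tag{1}$$

where $[d]=\{1,\dots,d\}$, $c>0$, and $G$ is a monotone set function. Projection onto the feasible region includes the knapsack problem as a special case. Sakaue (2019) studied IHT with the projection replaced by CBG, and proved two theorems. The first is an approximation guarantee for CBG. The second, derived from the first, says that IHT approaches a target solution at a linear rate, up to additive errors.

An approximation guarantee measures the loss of the projection against the size of the projected vector, and this size does not shrink as the iterates approach the target. Accordingly, the budget in the second theorem contains a term proportional to $\log(\omega/(2\epsilon))$, where $\omega$ bounds the projected vectors and $\epsilon$ is a tolerance.

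We measure the loss against the coordinates that CBG keeps *outside the target support*. The target vanishes there, so those coordinates are already part of the error. The loss therefore only multiplies the error by a factor close to one.

### 1.1 Our Contributions

- We give a self-contained proof of the IHT theorem of Sakaue (2019, Theorem 2) at full strength. The analysis of the projection is one double sum (Lemma 2). It uses no approximation ratio, no recursion over greedy steps, and no comparison with an exact projection.
- The proof gives a stronger statement, in which neither the budget nor the one-step bound involves $\epsilon$ or $\omega$.
- To cover both main results of the source, we also prove its CBG theorem in a few lines. That proof is the classical one in condensed form, and we claim no novelty for it.

### 1.2 Related work

**Greedy Algorithm** Ordering items by benefit per unit cost goes back to Dantzig (1957). Following the greedy run up to a rejected element and solving a recursion for the remaining gap is the method of Wolsey (1982), Khuller et al. (1999), and Sviridenko (2004). The submodularity ratio is due to Das and Kempe (2011). Srivastava and Teng (2026) use such a recursion for supermodular costs. The bound (3) on marginal costs combines the two cost parameters used by Sakaue (2019), who builds on Bogunovic et al. (2018).

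**IHT-style Algorithm** Jain et al. (2014) showed that IHT tolerates any restricted condition number if the sparsity budget is enlarged. Jain et al. (2016) treated greedy projection for overlapping groups through an approximation guarantee, also with a budget logarithmic in $1/\epsilon$. Our treatment of the gradient step is standard in this line of work.

The closest predecessor of Lemma 2 is a step in Shen and Li (2018, proof of Theorem 1). For exact thresholding under a cardinality constraint, they compare the average squared entry among missed target coordinates with the average among kept non-target coordinates. Liu and Barber (2020) give a related analysis of thresholding operators. The comparison is thus a known idea. What we add is that it holds for CBG, although CBG is inexact and its marginal costs change during the run, and that it replaces the approximation guarantee.

We know of no earlier proof of the IHT theorem other than Sakaue's. Our account of that proof rests on the main text of the paper, as we did not have access to its supplement.

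### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 state the results for CBG and IHT, Section 5 evaluates the budget for two cost functions, and Section 6 concludes. The proofs follow the references. Appendix A contains the entire proof of the IHT theorem, and Appendix B proves the CBG theorem.

## 2 BACKGROUND

**Sets and Set Functions** The set functions $F,G:2^{[d]}\to\mathbb R$ are monotone and vanish on $\emptyset$. We write $F(\mathsf T\mid\mathsf S)=F(\mathsf S\cup\mathsf T)-F(\mathsf S)$ and abbreviate $\{j\}$ to $j$. Throughout, $\mathsf S^*$ is a set with $G(\mathsf S^*)\le c^*$, and $k^*=|\mathsf S^*|$.

**Submodularity Ratio** The ratio $\gamma_{\mathsf S,k^*}$ of $F$ is the largest $\gamma\in[0,1]$ such that $\gamma F(\mathsf T\mid\mathsf L)\le\sum_{j\in\mathsf T}F(j\mid\mathsf L)$ whenever $\mathsf L\subseteq\mathsf S$, $\mathsf T\cap\mathsf L=\emptyset$, and $|\mathsf T|\le k^*$. Only Theorem 1 uses it.

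**Superadditivity Ratio and Inverse Curvature** The superadditivity ratio $\beta=\beta_{k^*}$ and the restricted inverse curvature $\theta$ of $G$ are the largest numbers in $[0,1]$ with

$$\beta\sum_{j\in\mathsf T}G(j)\le G(\mathsf T)\quad(|\mathsf T|\le k^*),\qquad \theta\,G(j\mid\mathsf L)\le G(j)\quad(j\notin\mathsf L).\tag{2}$$

As in the source, both are positive. Put

$$\rho=\max_{j,\mathsf L}G(j\mid\mathsf L),\qquad b=\frac{c^*}{\theta\beta},\qquad w_j=\frac{G(j)}{\theta},\qquad w(\mathsf T)=\sum_{j\in\mathsf T}w_j.$$

We use (2) only through its immediate consequences

$$G(j\mid\mathsf L)\le w_j,\qquad w(\mathsf S^*)\le b.\tag{3}$$

**Vectors and Matrices** The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts non-zeros. The vector $\mathbf x_{\mathsf S}$ agrees with $\mathbf x$ on $\mathsf S$ and is zero elsewhere. We identify $\mathbb R^{\mathsf S}$ with the vectors supported in $\mathsf S$, and write $\mathbf A_{\mathsf S,\mathsf S}$ for a principal submatrix.

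**Restricted Strong Convexity and Restricted Smoothness** For $0<\mu_s\le\nu_s$, the function $l$ is $\mu_s$-RSC and $\nu_s$-RSM if

$$\frac{\mu_s}2\|\mathbf y-\mathbf x\|^2\le l(\mathbf y)-l(\mathbf x)-\langle\nabla l(\mathbf x),\mathbf y-\mathbf x\rangle\le\frac{\nu_s}2\|\mathbf y-\mathbf x\|^2\tag{4}$$

whenever each of $\mathbf x$, $\mathbf y$, and $\mathbf y-\mathbf x$ has at most $s$ non-zeros.

## 3 COST-BENEFIT GREEDY

**Algorithm 1 (CBG).** Start with $\mathsf S=\emptyset$. While some element is unexamined, examine one that maximizes $F(j\mid\mathsf S)/G(j\mid\mathsf S)$ among the unexamined elements. Add it to $\mathsf S$ if $G(\mathsf S\cup\{j\})\le c$, and reject it otherwise. Return $\mathsf S$.

Ties are broken arbitrarily. A positive number divided by zero is $+\infty$, and $0/0$ may be given any value. The next lemma records the rejection rule and the selection rule, which are all we need to know about the run.

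**Lemma 1.** *Suppose that CBG returns $\mathsf S\ne[d]$. Let $j_1,\dots,j_m$ be the elements accepted before the first rejection, and put*

$$\mathsf S_i=\{j_1,\dots,j_i\},\qquad f_i=F(j_i\mid\mathsf S_{i-1}),\qquad c_i=G(j_i\mid\mathsf S_{i-1}).$$

*Then $\sum_{i=1}^m c_i>c-\rho$, and*

$$c_i\,F(j\mid\mathsf S_{i-1})\le f_i\,w_j\qquad(1\le i\le m,\ j\notin\mathsf S_{i-1}).\tag{5}$$

Summing (5) over $j$ and iterating over $i$ gives the CBG theorem.

**Theorem 1** (Sakaue, 2019, Theorem 1)**.** *For $c^*>0$, the output $\mathsf S$ of CBG satisfies*

$$F(\mathsf S)\ge\left(1-\exp\left(-\theta\beta\gamma_{\mathsf S,k^*}\frac{c-\rho}{c^*}\right)\right)F(\mathsf S^*).$$

The source also assumes $\min\{c,c^*\}\ge\rho$, which is not needed. We do not use Theorem 1 in the analysis of IHT.

## 4 IHT WITH CBG PROJECTION

For $\mathbf g\in\mathbb R^{[d]}$, let $\mathsf S(\mathbf g)$ be the output of CBG for $F(\mathsf T)=\|\mathbf g_{\mathsf T}\|^2$, and let $\mathcal P_c(\mathbf g)=\mathbf g_{\mathsf S(\mathbf g)}$.

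**Algorithm 2 (IHT).** Given $\mathbf x_0$ and a step size $\eta$, compute

$$\mathbf g_t=\mathbf x_t-\eta\nabla l(\mathbf x_t),\qquad\mathbf x_{t+1}=\mathcal P_c(\mathbf g_t)\qquad(t=0,\dots,T-1).$$

For this $F$, the gain from adding $j$ is always $g_j^2$. We can therefore sum (5) over $i$ and $j$ at once, which gives the key inequality.

**Lemma 2.** *Let $0<q\le1$ and $c\ge b/q^2+\rho$. For every $\mathbf g$, the set $\mathsf S=\mathsf S(\mathbf g)$ satisfies*

$$\|\mathbf g_{\mathsf S^*\setminus\mathsf S}\|\le q\,\|\mathbf g_{\mathsf S\setminus\mathsf S^*}\|.$$

Now let $\mathbf x^*$ minimize $l$ subject to $G(\operatorname{supp}(\mathbf x))\le c^*$, and take $\mathsf S^*=\operatorname{supp}(\mathbf x^*)$.

**Theorem 2.** *Let $k=\max_{0\le t\le T}\|\mathbf x_t\|_0$ and $\omega=\max_{0\le t\le T}\|\mathbf g_t\|$. Let $l$ be twice continuously differentiable, $\mu$-RSC, and $\nu$-RSM, where $\mu=\mu_{2k+k^*}$ and $\nu=\nu_{2k+k^*}$. Let $\eta=1/\nu$, and put*

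$$\kappa=\frac\nu\mu,\qquad D=\max_{\mathsf T:\,G(\mathsf T)\le c}\|\nabla l(\mathbf x^*)_{\mathsf T}\|,\qquad\zeta=\left(1+\frac1{2\kappa}\right)\frac D\nu.$$

*Let $\epsilon>0$, and suppose that one of the following holds:*

*(i) $c\ge4\kappa^2b+\rho$, and $\delta=0$;*

*(ii) $c\ge4\kappa^2b+2b\log\dfrac{\omega}{2\epsilon}+\rho$, and $\delta=\epsilon$.*

*Then, for $0\le t<T$,*

$$\|\mathbf x_{t+1}-\mathbf x^*\|\le\left(1-\frac1{2\kappa}\right)\|\mathbf x_t-\mathbf x^*\|+\zeta+\frac\delta\kappa.\tag{6}$$

*If $T\ge2\kappa\log(\|\mathbf x_0-\mathbf x^*\|/\epsilon)$, then $\|\mathbf x_T-\mathbf x^*\|\le\epsilon+2\delta+2\kappa\zeta$.*

Case (ii) contains Theorem 2 of Sakaue (2019), which has the same conclusions, has $2\rho$ in place of $\rho$, and also assumes $c^*\ge\rho$.

Case (i) is the stronger statement whenever $\epsilon\le\omega/2$. In particular, if $\nabla l(\mathbf x^*)=0$, the error contracts by the factor $1-1/(2\kappa)$ at every step, with a budget that does not depend on the desired accuracy. Case (ii) needs a separate remark in the proof only because its logarithm is negative when $\epsilon>\omega/2$.

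## 5 APPLICATIONS

We evaluate condition (i) for two of the cost functions considered by Sakaue (2019).

**Knapsack Costs** If $G$ is modular, then $\theta=\beta=1$, and the condition is $c\ge4\kappa^2c^*+\max_jG(j)$. For $G(\mathsf S)=|\mathsf S|$, this has the same order as the budget that Jain et al. (2014) require for exact projection.

**Contiguous Sparsity** The synthetic experiments of the source use $G(\mathsf S)=2|\mathsf S|+\mathrm{NI}(\mathsf S)$, where $\mathrm{NI}$ counts the maximal intervals of $\mathsf S$. Here $G(j\mid\mathsf L)\le3=G(j)$ and $G(\mathsf T)\ge2|\mathsf T|$. Hence $\theta=1$, $\rho=3$, and $\beta\ge2/3$, so $c\ge6\kappa^2c^*+3$ suffices.

## 6 CONCLUSION

The convergence of IHT with CBG projection follows from one property of the projection: what it misses on the target support is a small fraction of what it keeps elsewhere. This property comes directly from the greedy rule. Using it removes the approximation theorem from the proof and the accuracy parameter from the budget.

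## References

Bogunovic, I., Zhao, J., and Cevher, V. (2018). Robust maximization of non-submodular objectives. In *AISTATS*, PMLR 84:890–899.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Oper. Res.*, 5(2):266–288.

Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064.

Jain, P., Rao, N., and Dhillon, I. S. (2016). Structured sparse regression via greedy hard thresholding. In *NIPS 29*, pages 1516–1524. arXiv:1602.06042.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS 27*, pages 685–693. arXiv:1410.5137.

Khuller, S., Moss, A., and Naor, J. (1999). The budgeted maximum coverage problem. *Inform. Process. Lett.*, 70(1):39–45.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*, 9(4). arXiv:1804.08841.

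Sakaue, S. (2019). Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros. In *AISTATS*, PMLR 89:206–215.

Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *J. Mach. Learn. Res.*, 18. arXiv:1605.01656.

Srivastava, A. and Teng, S. (2026). Submodular maximization under supermodular constraint: Greedy guarantees. arXiv:2602.16240.

Sviridenko, M. (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 32(1):41–43.

Wolsey, L. A. (1982). Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Math. Oper. Res.*, 7(3):410–425.

## A PROOFS FOR IHT WITH CBG PROJECTION

### A.1 Proof of Lemma 1

If $j'$ is the first rejected element, then $c<G(\mathsf S_m\cup\{j'\})\le\sum_{i=1}^m c_i+\rho$.

When $j_i$ is chosen, nothing has been rejected, so every $j\notin\mathsf S_{i-1}$ is a candidate. The selection rule and (3) give

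$$c_i\,F(j\mid\mathsf S_{i-1})\le f_i\,G(j\mid\mathsf S_{i-1})\le f_i\,w_j.$$

The first inequality also holds when a denominator vanishes. It is trivial if $c_i=0$, and if $c_i>0=G(j\mid\mathsf S_{i-1})$, the selection rule forces $F(j\mid\mathsf S_{i-1})=0$. ∎

### A.2 Proof of Lemma 2

If $\mathsf S=[d]$, the left side is zero. Otherwise apply Lemma 1, and let $C=\sum_{i:\,j_i\notin\mathsf S^*}c_i$. By (3), the steps with $j_i\in\mathsf S^*$ cost at most $w(\mathsf S^*\cap\mathsf S)$ in total. Since $c-\rho\ge w(\mathsf S^*)/q^2$ and $q\le1$,

$$C>\frac{w(\mathsf S^*)}{q^2}-w(\mathsf S^*\cap\mathsf S)\ge\frac{w(\mathsf S^*\setminus\mathsf S)}{q^2}\ge0.$$

For $j\notin\mathsf S$, inequality (5) reads $c_i\,g_j^2\le g_{j_i}^2\,w_j$. Sum it over all $j\in\mathsf S^*\setminus\mathsf S$ and all $i$ with $j_i\notin\mathsf S^*$:

$$C\,\|\mathbf g_{\mathsf S^*\setminus\mathsf S}\|^2\le w(\mathsf S^*\setminus\mathsf S)\,\|\mathbf g_{\mathsf S\setminus\mathsf S^*}\|^2\le q^2C\,\|\mathbf g_{\mathsf S\setminus\mathsf S^*}\|^2.$$

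Divide by $C$ and take square roots. ∎

### A.3 Proof of Theorem 2

Fix $t$. Write $\mathbf g=\mathbf g_t$, $\mathsf S=\mathsf S(\mathbf g)$, and $\mathsf V=\operatorname{supp}(\mathbf x_{t+1})\cup\mathsf S^*$, and put $E=\|(\mathbf g-\mathbf x^*)_{\mathsf V}\|$. Since $\mathbf x_{t+1}-\mathbf x^*=(\mathbf g-\mathbf x^*)_{\mathsf V}-\mathbf g_{\mathsf S^*\setminus\mathsf S}$,

$$\|\mathbf x_{t+1}-\mathbf x^*\|\le E+\|\mathbf g_{\mathsf S^*\setminus\mathsf S}\|.\tag{7}$$

**Projection step.** We claim that

$$\|\mathbf g_{\mathsf S^*\setminus\mathsf S}\|\le\frac E{2\kappa}+\frac\delta\kappa.\tag{8}$$

The non-zeros of $\mathbf g_{\mathsf S\setminus\mathsf S^*}$ lie in $\mathsf V\setminus\mathsf S^*$, where $\mathbf x^*$ vanishes, so $\|\mathbf g_{\mathsf S\setminus\mathsf S^*}\|\le E$. Lemma 2 with $q=1/(2\kappa)$ thus proves (8) in case (i), and in case (ii) when $\epsilon\le\omega/2$.

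In case (ii) with $\epsilon>\omega/2$, put $q=\epsilon/(\kappa\omega)>1/(2\kappa)$. It suffices to show $\|\mathbf g_{\mathsf S^*\setminus\mathsf S}\|\le q\omega$, since $q\omega=\delta/\kappa$. As $\|\mathbf g\|\le\omega$, this is trivial for $q\ge1$. For $q<1$ it follows from Lemma 2, whose hypothesis holds by (ii) and

$$2\log\frac{2\epsilon}\omega=\log(4\kappa^2q^2)\le4\kappa^2q^2-1\le4\kappa^2-\frac1{q^2}.$$

**Gradient step.** Let $\mathsf U=\mathsf V\cup\operatorname{supp}(\mathbf x_t)$. Since $|\mathsf U|\le2k+k^*$, inequality (4) holds on all of $\mathbb R^{\mathsf U}$. By Taylor expansion, $\mu\mathbf I\preceq\nabla^2l(\mathbf y)_{\mathsf U,\mathsf U}\preceq\nu\mathbf I$ for every $\mathbf y\in\mathbb R^{\mathsf U}$. Let $\mathbf H$ be the average of these matrices along the segment from $\mathbf x^*$ to $\mathbf x_t$. Then $\mathbf I-\mathbf H/\nu$ has operator norm at most $1-1/\kappa$, and

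$$(\mathbf g-\mathbf x^*)_{\mathsf U}=\left(\mathbf I-\frac{\mathbf H}\nu\right)(\mathbf x_t-\mathbf x^*)-\frac1\nu\nabla l(\mathbf x^*)_{\mathsf U}.$$

Because $G$ is monotone, $\mathbf x^*$ minimizes $l$ on $\mathbb R^{\mathsf S^*}$, so $\nabla l(\mathbf x^*)$ vanishes on $\mathsf S^*$. As $\mathsf V\setminus\mathsf S^*\subseteq\mathsf S$ and $G(\mathsf S)\le c$, we get $\|\nabla l(\mathbf x^*)_{\mathsf V}\|\le D$. Restricting the last display to $\mathsf V$ gives

$$E\le\left(1-\frac1\kappa\right)\|\mathbf x_t-\mathbf x^*\|+\frac D\nu.\tag{9}$$

**Combining the steps.** Inequalities (7)–(9) give (6), because $(1+\frac1{2\kappa})(1-\frac1\kappa)\le1-\frac1{2\kappa}$. Iterating (6) and summing the geometric series yields

$$\|\mathbf x_T-\mathbf x^*\|\le e^{-T/(2\kappa)}\|\mathbf x_0-\mathbf x^*\|+2\kappa\zeta+2\delta.$$

For the stated $T$, the first term is at most $\epsilon$. ∎

## B PROOF FOR COST-BENEFIT GREEDY

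We prove Theorem 1. The claim is trivial if $F(\mathsf S)\ge F(\mathsf S^*)$. Otherwise $\mathsf S\ne[d]$, Lemma 1 applies, and each gap $\Delta_i=F(\mathsf S^*)-F(\mathsf S_i)$ is positive. Write $\gamma=\gamma_{\mathsf S,k^*}$. Monotonicity and the definition of $\gamma$, followed by (5) and (3), give

$$\gamma c_i\Delta_{i-1}\le c_i\sum_{j\in\mathsf S^*\setminus\mathsf S_{i-1}}F(j\mid\mathsf S_{i-1})\le bf_i=b(\Delta_{i-1}-\Delta_i).$$

Thus $\Delta_i\le(1-\gamma c_i/b)\Delta_{i-1}\le e^{-\gamma c_i/b}\Delta_{i-1}$. Since $\sum_ic_i>c-\rho$,

$$F(\mathsf S^*)-F(\mathsf S)\le\Delta_m\le e^{-\gamma(c-\rho)/b}F(\mathsf S^*).$$

Substituting $b=c^*/(\theta\beta)$ completes the proof. ∎
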